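\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Learning Sparse Inverse Covariances\\ from an Optimal Number of Linear Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many sensing systems the variables of interest cannot be measured individually, and only a few fixed linear mixtures of them are recorded. The existing guarantee for learning a $p$-variable Gaussian graphical model from such data uses about $p^{0.8}$ sensors and $p^{0.8}$ samples. In this paper, we determine both requirements up to constant factors. For well-conditioned models of maximum degree $d\le p^\gamma$, $\gamma<1/3$, we give a polynomial-time online algorithm that needs only order $\sqrt{dp\log p}$ random sensors, however weak the edges are. With $n$ sensors of noise variance $\sigma^2$, it recovers edges of strength $\theta\lesssim 1/d$ from order $(p+\sigma^2)^2\log p/(n\theta)^2$ samples. No sensing matrix of the same power improves this order, and with fewer sensors the number of samples must grow exponentially in $dp\log p/n^2$.
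\end{abstract}

\section{INTRODUCTION}

Electrodes on the scalp, pooled biological assays, and traffic counters on network links all report sums of many underlying quantities. The mixing is fixed when the system is built, and there are usually far fewer sensors than sources. The sources then cannot be reconstructed at any single instant. One may still hope to learn how they depend on each other by watching the sensors over time.

For jointly Gaussian variables, the conditional dependencies are the nonzero entries of the inverse covariance matrix, and their estimation from direct samples is well understood \cite{glasso,ravikumar,clime}. Zhang, Abdi, and Fekri \cite{zaf} introduced the version in which $p$ variables are seen through one fixed Gaussian sensing matrix, and studied how small the numbers of sensors and samples can be. Under an irrepresentability condition, they recover the graph from $\Omega(p^{0.8})$ sensors and $\Omega(p^{0.8}\log^3p)$ samples. Their sufficient condition always asks for at least $p^{3/4}$ sensors, and their error bound has terms that do not decrease with more data. To our knowledge, the true requirements have remained open.

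Related compression schemes do not settle this question. Dasarathy et al.\ \cite{dasarathy} recover a matrix with $d$ nonzeros per row from a two-sided sketch of dimension $O(\sqrt{dp}\log p)$. That work and \cite{szf} need the covariance itself to be sparse, whereas a connected graphical model typically has a dense covariance. Vayer et al.\ \cite{vayer} show that a sparse inverse covariance is determined by few rank-one measurements of the covariance, and propose an iterative decoder that uses the graphical lasso as a denoiser. Each measurement takes its own linear form of the data, so their guarantee uses more than $p$ sensors. Azizyan et al.\ \cite{aks} estimate an unstructured covariance from $n$ linear forms and find that the effective sample size shrinks by $(n/p)^2$, but they draw a new sensing matrix for every sample.

In this paper, we show that order $\sqrt{dp\log p}$ fixed sensors suffice, at the optimal rate in the number of samples, and that fewer sensors cannot attain this rate. No irrepresentability condition is needed. The algorithm adapts an idea of Yao and Sundaram \cite{ys}: drive a contractive inverse covariance iteration with a surrogate covariance, in which the observed part comes from data and the remainder from current estimates. Our main technical step is an isometry property of two-sided Gaussian sketches on differences of inverses of sparse matrices.

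\section{PROBLEM FORMULATION}

Let $X_1,X_2,\ldots\in\R^p$ be independent samples from $\mathcal N(0,S^*)$, and let $\Omega^*=(S^*)^{-1}$. The edge set $\mathcal E$ consists of the pairs $\{i,j\}$, $i\ne j$, with $\Omega^*(i,j)\ne0$, and $|\Omega^*(i,j)|$ is the \emph{strength} of the edge. The \emph{degree} of a symmetric matrix is the largest number of off-diagonal nonzeros in a row. Fix $0<a<1<b$, put $\kappa=b/a$, and let $\mathcal P_d$ be the set of matrices of degree at most $d$ with $aI\preceq\Omega\preceq bI$.

The samples are hidden. At time $t$, a bank of $n$ sensors reports
\begin{equation}
y_t=\Phi X_t+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where $\Phi\in\R^{n\times p}$ is known and does not change with $t$, the noise is independent of everything else, and $\sigma\ge0$. This is the model of \cite{zaf}. The goal is to estimate $\Omega^*$ and $\mathcal E$ from $y_1,\ldots,y_t$. Our rates are expressed through
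\begin{equation}
\epsilon_t=\frac{p+\sigma^2}{n}\sqrt{\frac{\log p}{t}} .
\end{equation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\sym M=(M+M^T)/2$. Unless stated otherwise, a scalar function acts on a symmetric matrix through its eigenvalues. We fix $\gamma\in(0,1/3)$. Positive constants $c,C,C_0,C_1$ depend only on $a,b,\gamma$, and $c,C$ may change from line to line.

\section{Background}

In \cite{ys}, each agent of a network sees some coordinates of $X_t$. It forms a matrix $S$ by taking the entries it observes from its data and the other entries from an average of the estimates in its neighborhood. It then runs a few steps of the dual iteration of \cite{dalal},
\[
\Gamma^+=S+\mathcal C_\lambda(\Gamma+\zeta\Gamma^{-1}-S),
\]
in which $\mathcal C_\lambda(x)=\min(\max(x,-\lambda),\lambda)$ acts entrywise. For a small step $\zeta$, the map $\Gamma\mapsto\Gamma+\zeta\Gamma^{-1}$ is a contraction on well-conditioned matrices \cite{rolfs}. Yao and Sundaram deduce that, for some $\beta<1$ and with $\Gamma^*$ the fixed point for $S^*$,
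\begin{equation}\label{eq:ys}
\|\Gamma^+-\Gamma^*\|_F\le\beta\|\Gamma-\Gamma^*\|_F+2\|S-S^*\|_F .
\end{equation}
The last term tends to zero under \emph{joint observability}, which asks that every pair of variables be seen by some agent.

In our setting no entry of $S^*$ is observed, and there is no neighbor to supply it. We therefore fill in the unobserved part from the iterate itself. This feeds the estimation error back into the last term of \eqref{eq:ys}, and we must show that the feedback has small gain. The gain is not small in the Frobenius norm, since the sensors annihilate most matrices. We will prove that it is small in the sparse directions, which are the only ones that affect a thresholded iterate.

Thresholding may destroy positive definiteness, so we extend the inverse. Let $f(x)=1/x$ on $[a,b]$, continued to $\R$ by its tangent lines at $a$ and $b$. Then
\begin{equation}\label{eq:f}
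f(\Omega^*)=S^*,\qquad -a^{-2}\le f'\le-b^{-2},\qquad f'\text{ is }2a^{-3}\text{-Lipschitz}.
\end{equation}

\section{Surrogate Covariances and Online Algorithm}

We first state our assumptions and construct the surrogate. Algorithm~\ref{alg:online} is the online estimator, and Algorithm~\ref{alg:refine} turns its output into a graph.

\begin{assumption}\label{as:model}
The matrix $\Omega^*\in\mathcal P_d$ is fixed, and $1\le d\le p^\gamma$. The numbers $a,b,d,\gamma$ are known. Algorithm~\ref{alg:refine} also uses $\sigma$.
\end{assumption}

\begin{assumption}\label{as:sensors}
The entries of $\Phi$ are independent $\mathcal N(0,1)$ variables, independent of the samples, and $C_0\sqrt{dp\log p}\le n\le p$ for a sufficiently large $C_0$.
\end{assumption}

Let $J=1+\lceil5/(1-3\gamma)\rceil$ and $m=\lfloor n/(2J+2)\rfloor$. Take $2J+2$ disjoint groups of $m$ sensors, and divide their rows of $\Phi$ and their readings by $\sqrt m$. Call the scaled blocks $A_j,B_j\in\R^{m\times p}$, $0\le j\le J$, and the scaled readings $y^A_{j,t},y^B_{j,t}$. The only statistics we store are the running averages
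\[
Y_{j,t}=\frac1t\sum_{l=1}^ty^A_{j,l}(y^B_{j,l})^T .
\]
Given $\Phi$, the mean of $Y_{j,t}$ is $A_jS^*B_j^T$ for every $\sigma$. For a symmetric guess $\Gamma$ of $S^*$, define the surrogate
\begin{equation}
\mathcal S_{j,t}(\Gamma)=\Gamma+\sym\big(A_j^T(Y_{j,t}-A_j\Gamma B_j^T)B_j\big).
\end{equation}
If $A_j$ and $B_j$ selected the same coordinates, this would overwrite the observed block of $\Gamma$ with data, which is the rule of \cite{ys}. Put $P_j=A_j^TA_j$, $Q_j=B_j^TB_j$, and $\Delta=\Gamma-S^*$. Then
\begin{equation}\label{eq:err}
\mathcal S_{j,t}(\Gamma)-S^*=\sym(\Delta-P_j\Delta Q_j+\Xi_{j,t}),\qquad \Xi_{j,t}=A_j^TY_{j,t}B_j-P_jS^*Q_j .
\end{equation}
Here $\Xi_{j,t}$ is sampling noise and $\Delta-P_j\Delta Q_j$ is the feedback term.

Let $k=d+\lceil32\kappa^4d\rceil$ and $s=k+d+1$. Let $\mathcal U$ be the set of symmetric $p\times p$ matrices with Frobenius norm one and at most $s$ nonzeros per row. The following condition replaces joint observability.

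\begin{definition}\label{def:obs}
We say $\Omega^*$ is \emph{sparsely observable} through $(A,B)$ if, for every $U\in\mathcal U$ and every symmetric $\Omega$ of degree at most $k$, the matrix $\Delta=f(\Omega)-S^*$ satisfies
\[
\big|\langle AUB^T,A\Delta B^T\rangle-\langle U,\Delta\rangle\big|\le\frac{1}{4b^2}\|\Omega-\Omega^*\|_F .
\]
\end{definition}

For symmetric $Z$, the thresholded matrix $\mathcal H_k(Z)$ is built greedily. Keep the diagonal. Scan the pairs $\{i,j\}$ in order of decreasing $|Z(i,j)|$, and keep a pair if each of its endpoints lies in fewer than $k$ pairs kept so far. Set all other entries to zero. The result has degree at most $k$.

\begin{algorithm}
\KwIn{the number $K\ge1$ of iterations per sample}
$\Omega=I_p$\;
\For{$t=1,2,\ldots$}{
Update $Y_{0,t},\ldots,Y_{J,t}$ with $y_t$\;
Repeat $K$ times: $\Omega\leftarrow\mathcal H_k\big(\Omega+a^2f(\Omega)-a^2\mathcal S_{0,t}(f(\Omega))\big)$\;
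$\Omega_t=\Omega$\;}
\caption{Online Estimation from Linear Sensors}\label{alg:online}
\end{algorithm}

The cost of an iteration is dominated by one $p\times p$ eigendecomposition. Hard thresholding for nonlinear measurements appears in \cite{blumensath}, and keeping more entries than the true sparsity is a device from \cite{jtk}.

Algorithm~\ref{alg:refine} can be called at any time $t$. It uses each remaining pair of blocks once, as in the golfing scheme of \cite{gross}. A round solves the linear programs of \cite{clime}, applies the bias correction of \cite{jvdg}, and clips the eigenvalues of the error in the current guess. The algorithm reports failure if a program is infeasible or an inverse does not exist.

\begin{algorithm}
\KwIn{$\Omega_t$, $Y_{1,t},\ldots,Y_{J,t}$, and a large constant $C_1$}
$\Gamma_0=\mathcal C_{1/a}(f(\Omega_t))$ and $\lambda_0=\min\{1/a,\,C_1\sqrt{dp}\,\epsilon_t\}$\;
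\For{$j=1:J$}{
$S_j=\mathcal S_{j,t}(\Gamma_{j-1})$ and $\eta_j=C_1\big(\epsilon_t+\lambda_{j-1}\sqrt{\log p/m}\big)$\;
Let column $i$ of $\Theta$ minimize $\|v\|_1$ subject to $\|S_jv-e_i\|_\infty\le\eta_j$\;
Obtain $\check\Omega_j$ from $\Theta+\Theta^T-\Theta^TS_j\Theta$ by zeroing entries of magnitude at most $2\eta_j$\;
$\lambda_j=16d\eta_j/a^2$ and $\Gamma_j=\check\Omega_j^{-1}+\mathcal C_{\lambda_j}(\Gamma_{j-1}-\check\Omega_j^{-1})$\;}
\Return $\check\Omega_J$
\caption{Graph Selection}\label{alg:refine}
\end{algorithm}

\section{Convergence Analysis}

We bound the error under sparse observability, show that Gaussian sensors have this property, and derive the rates. We then give matching lower bounds. All proofs are in the Appendix.

\subsection{Error Bounds of the Iterates}

The first result is deterministic and is the counterpart of \eqref{eq:ys}.

\begin{theorem}\label{thm:det}
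Suppose Assumption~\ref{as:model} holds and $\Omega^*$ is sparsely observable through $(A_0,B_0)$. Let $\rho=1-1/(2\kappa^2)$. Then for all $t\ge1$,
\[
\|\Omega_t-\Omega^*\|_F\le\rho^{Kt}\|I-\Omega^*\|_F+C\sqrt{dp}\sum_{l=1}^t\rho^{K(t-l)}\|\Xi_{0,l}\|_{\max}.
\]
\end{theorem}

In particular, if the covariance of the sensor readings is known exactly, so that $\Xi_{0,l}=0$, the iterates converge geometrically to $\Omega^*$ itself.

\subsection{Observability of Gaussian Sensors}

\begin{theorem}\label{thm:obs}
Under Assumptions~\ref{as:model} and~\ref{as:sensors}, $\Omega^*$ is sparsely observable through $(A_0,B_0)$ with probability at least $1-Cp^{-2}$.
\end{theorem}

A plain union bound cannot give this result. There are about $e^{dp\log p}$ sparsity patterns, while the sketch of a low-rank matrix deviates from its mean with probability about $e^{-m}$, and $m$ may be as small as order $\sqrt{dp\log p}$. The proof treats the large and small eigenvalues of each matrix separately.

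\subsection{Convergence of the Estimate and the Graph}

\begin{corollary}\label{cor:rate}
Under Assumptions~\ref{as:model} and~\ref{as:sensors}, for every $K\ge1$ and each $t\ge\log p$, with probability at least $1-Cp^{-2}$,
\[
\|\Omega_t-\Omega^*\|_F\le C\sqrt{dp}\,\epsilon_t .
\]
\end{corollary}

\begin{theorem}\label{thm:graph}
Suppose Assumptions~\ref{as:model} and~\ref{as:sensors} hold and $d\epsilon_t\le c$. With probability at least $1-Cp^{-2}$, the output of Algorithm~\ref{alg:refine} vanishes wherever $\Omega^*$ does, and
\[
\|\check\Omega_J-\Omega^*\|_{\max}\le C\epsilon_t .
\]
Hence it has edge set exactly $\mathcal E$ if all edge strengths exceed $C\epsilon_t$.
\end{theorem}

\subsection{Lower Bounds on Samples and Sensors}

The next result allows any estimator and any sensing matrix whose power is comparable to that of the Gaussian one. The power constraint is only a normalization when $\sigma=0$.

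\begin{theorem}\label{thm:lower}
Let $p\ge C$, $1\le d\le p^\gamma$, and $0<\theta\le c/d$. There is a prior on $\mathcal P_d$, under which all edges have strength $\theta$, with the following property. Let $n\ge1$, let $\Phi\in\R^{n\times p}$ satisfy $\|\Phi\|_F^2\le2np$, and suppose
\begin{equation}\label{eq:lower}
t\le\frac{(p+\sigma^2)^2}{\theta^2dp}\left(\exp\Big(\frac{c\,dp\log p}{n^2}\Big)-1\right).
\end{equation}
Then every estimator of $\mathcal E$ is wrong with probability at least $1/8$, and every estimator of $\Omega^*$ has Frobenius error at least $c\theta\sqrt{dp}$ with probability at least $1/8$.
\end{theorem}

The prior does not depend on $\Phi$, so the theorem covers random sensing matrices too. With $z=dp\log p/n^2$, condition \eqref{eq:lower} reads $\theta^2\le\epsilon_t^2(e^{cz}-1)/z$. It always holds for $\theta=\sqrt c\,\epsilon_t$. Thus Corollary~\ref{cor:rate} is optimal whenever $d\epsilon_t$ is below a small constant. If $n=o(\sqrt{dp\log p})$, then for all large $t$ the error exceeds $\sqrt{dp}\,\epsilon_t$ by a factor of order at least $\sqrt{(e^{cz}-1)/z}\to\infty$. So the number of sensors in Assumption~\ref{as:sensors} is necessary for this rate.

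\begin{corollary}\label{cor:tight}
Let $p\ge C$, $d\le p^\gamma$, and $\theta\le c/d$, and let Assumption~\ref{as:sensors} hold. The number of samples needed to recover $\mathcal E$ with probability $0.95$, for each $\Omega^*\in\mathcal P_d$ with edge strengths at least $\theta$, is
\[
\Theta\left(\frac{(p+\sigma^2)^2\log p}{n^2\theta^2}\right).
\]
\end{corollary}

\section{Example}

We illustrate the bounds for fixed $d$, $\sigma$, and $\theta\le c/d$ as $p$ grows. The table lists sample sizes for exact graph recovery. Its last column follows from Corollary~\ref{cor:tight} and Theorem~\ref{thm:lower}; we report no simulations.

\begin{center}
\begin{tabular}{lll}
\toprule
Sensors $n$ & Sufficient in \cite{zaf} & This paper\\
\midrule
$p^{0.8}$ & $p^{0.8}\log^3p$ & $\Theta(p^{0.4}\log p)$\\
$p^{2/3}$ & no guarantee & $\Theta(p^{2/3}\log p)$\\
$C_0\sqrt{dp\log p}$ & no guarantee & $\Theta(p)$\\
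$o(\sqrt p)$ & no guarantee & no polynomial number suffices\\
\bottomrule
\end{tabular}
\end{center}

The regime emphasized in \cite{zaf} has fewer samples than variables. The same two results show that the least number of sensors permitting recovery with $t<p$ is $\Theta(\sqrt{p\log p})$.

\section{Conclusion}

We determined how many fixed linear sensors, and how many samples, are needed to learn a sparse Gaussian graphical model. Once $n$ exceeds a multiple of $\sqrt{dp\log p}$, the rates from $t$ sensor readings are those of $tn^2/(p+\sigma^2)^2$ direct samples. Our guarantees hold for each model with high probability over $\Phi$, and we do not claim that one $\Phi$ serves all models at once. We have not optimized the dependence on $a$ and $b$, treated degrees of order $p^{1/3}$ or more, or found the sharp dependence on $d$ for edges much stronger than $1/d$.

\begin{thebibliography}{99}
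\bibitem{glasso} J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 2008.
\bibitem{ravikumar} P. Ravikumar, M. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.}, 2011.
\bibitem{clime} T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 2011.
\bibitem{zaf} H. Zhang, A. Abdi, and F. Fekri. Structure learning in graphical models from indirect observations. arXiv:2205.03454, 2022.
\bibitem{dasarathy} G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak. Sketching sparse matrices. arXiv:1303.6544, 2013.
\bibitem{szf} M. G. Sethuraman, H. Zhang, and F. Fekri. A density evolution framework for preferential recovery of covariance and causal graphs from compressed measurements. arXiv:2203.09636, 2022.
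\bibitem{vayer} T. Vayer, E. Lasalle, R. Gribonval, and P. Gon\c{c}alves. Compressive recovery of sparse precision matrices. arXiv:2311.04673, 2023.
\bibitem{aks} M. Azizyan, A. Krishnamurthy, and A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898, 2015.
\bibitem{ys} T. Yao and S. Sundaram. Distributed estimation of sparse inverse covariances. arXiv:2109.12020, 2021.
\bibitem{dalal} O. Dalal and B. Rajaratnam. Sparse Gaussian graphical model estimation via alternating minimization. \emph{Biometrika}, 2017.
\bibitem{rolfs} B. Rolfs, B. Rajaratnam, D. Guillot, I. Wong, and A. Maleki. Iterative thresholding algorithm for sparse inverse covariance estimation. In \emph{NeurIPS}, 2012.
\bibitem{blumensath} T. Blumensath. Compressed sensing with nonlinear observations and related nonlinear optimization problems. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{jtk} P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NeurIPS}, 2014.
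\bibitem{gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{jvdg} J. Jankov\'a and S. van de Geer. Honest confidence regions and optimality in high-dimensional precision matrix estimation. \emph{TEST}, 2017.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem{lmpv} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, 2017.
\bibitem{maurer} A. Maurer. A chain rule for the expected suprema of Gaussian processes. \emph{Theoret. Comput. Sci.}, 2016.
\bibitem{yb} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 1999.
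\end{thebibliography}

\appendix

\subsection{Proof of Theorem~\ref{thm:det}}

We first show that thresholding barely increases the error.

\begin{lemma}\label{lem:thr}
For every symmetric $Z$,
\[
\|\mathcal H_k(Z)-\Omega^*\|_F\le\Big(1+\frac1{4\kappa^2}\Big)\sup_{U\in\mathcal U}\langle U,Z-\Omega^*\rangle .
\]
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of kept pairs. If $e\in\mathcal E\setminus\mathcal K$, some endpoint $i$ of $e$ lies in $k$ kept pairs whose entries are at least $|Z(e)|$ in magnitude. At least $k-d$ of them are outside $\mathcal E$, so
\[
Z(e)^2\le\frac1{k-d}\sum_{e'\in\mathcal K\setminus\mathcal E,\ i\in e'}Z(e')^2 .
\]
Each vertex is used by at most $d$ edges $e$, and each $e'$ has two endpoints. Writing subscripts for restrictions, we get
\[
\|Z_{\mathcal E\setminus\mathcal K}\|_F^2\le\frac{2d}{k-d}\|Z_{\mathcal K\setminus\mathcal E}\|_F^2\le\frac1{16\kappa^4}\|Z_{\mathcal K\setminus\mathcal E}\|_F^2 .
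\]
Let $W$ be the restriction of $Z-\Omega^*$ to the diagonal and $\mathcal E\cup\mathcal K$. Then $\mathcal H_k(Z)-\Omega^*=W-Z_{\mathcal E\setminus\mathcal K}$ and $\|Z_{\mathcal K\setminus\mathcal E}\|_F\le\|W\|_F$. Finally, $W$ has at most $s$ nonzeros per row, so $\|W\|_F$ is at most the supremum.
\end{proof}

If symmetric $M,M'$ have orthonormal eigenvectors $u_i,v_j$ with eigenvalues $\mu_i,\nu_j$, then for every scalar function $g$,
\begin{equation}\label{eq:dd}
u_i^T(g(M)-g(M'))v_j=(g(\mu_i)-g(\nu_j))\,u_i^Tv_j .
\end{equation}
Summing squares shows that an $L$-Lipschitz $g$ is also $L$-Lipschitz on symmetric matrices in the Frobenius norm.

\subsubsection*{Proof of Theorem~\ref{thm:det}}
By \eqref{eq:f}, $g(x)=x+a^2f(x)$ is $(1-\kappa^{-2})$-Lipschitz. Consider one iteration at time $t$. Let $Z$ be the argument of $\mathcal H_k$ and $\Delta=f(\Omega)-S^*$. By \eqref{eq:err} and Definition~\ref{def:obs}, every $U\in\mathcal U$ satisfies
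\begin{align*}
\langle U,Z-\Omega^*\rangle
&=\langle U,g(\Omega)-g(\Omega^*)\rangle+a^2\langle U,P_0\Delta Q_0-\Delta\rangle-a^2\langle U,\Xi_{0,t}\rangle\\
&\le\Big(1-\frac3{4\kappa^2}\Big)\|\Omega-\Omega^*\|_F+a^2\sqrt{sp}\,\|\Xi_{0,t}\|_{\max}.
\end{align*}
By Lemma~\ref{lem:thr}, the next iterate has error at most $\rho\|\Omega-\Omega^*\|_F+2a^2\sqrt{sp}\,\|\Xi_{0,t}\|_{\max}$. After $K$ iterations,
\[
\|\Omega_t-\Omega^*\|_F\le\rho^K\|\Omega_{t-1}-\Omega^*\|_F+\frac{2a^2\sqrt{sp}}{1-\rho}\|\Xi_{0,t}\|_{\max},
\]
where $\Omega_0=I$. Since $s\le Cd$, induction on $t$ gives the claim.

\subsection{Proof of Theorem~\ref{thm:obs}}

For a bounded set $T$ in a Euclidean space, let $\omega(T)=\E\sup_{x\in T}|\langle g,x\rangle|$, where $g$ is now a standard Gaussian vector. Let $G$ be an $m\times p$ standard Gaussian matrix. We use four known facts. Constants in these facts and in Lemmas~\ref{lem:one} and~\ref{lem:two} are absolute, except for $C_\delta$.

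\begin{itemize}
\item[(F1)] \cite{blm} If $\varphi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Pr(|\varphi-\E\varphi|>Lu)\le2e^{-u^2/2}$ and $\operatorname{Var}\varphi\le L^2$. Hence, if $\varphi\ge0$, then $\Pr(|\varphi-(\E\varphi^2)^{1/2}|>L(u+1))\le2e^{-u^2/2}$.
\item[(F2)] (Chevet's inequality \cite{gordon}) For $T$ in the unit ball of $\R^p$ and a fixed matrix $R$, $\E\sup_{x\in T}\|RGx\|\le\|R\|_F+\|R\|\,\omega(T)$.
\item[(F3)] \cite{lmpv} For $T$ in the unit ball of $\R^p$, with probability at least $1-2e^{-u^2}$, $\sup_{x\in T}\big|\|Gx\|-\sqrt m\|x\|\big|\le C(\omega(T)+u)$.
\item[(F4)] (Chain rule \cite{maurer}, for linear maps) Let $\mathcal Z$ be a bounded set containing $0$. Let $\mathcal F$ be a family of linear maps of norm at most $L$ such that $\E\sup_{F\in\mathcal F}\langle g,Fz\rangle\le R\|z\|$ for all $z$. Then
\[
\E\sup_{F\in\mathcal F,\,z\in\mathcal Z}\langle g,Fz\rangle\le C\big(L\,\omega(\mathcal Z)+R\operatorname{diam}\mathcal Z\big).
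\]
\end{itemize}

Fix a set $T$ in the unit ball of $\R^p$ and a positive integer $\ell\ge\omega(T)^2$. Call a matrix $N$ with $p$ rows \emph{dominated} if $NN^T\preceq\sum_i\alpha_ix_ix_i^T$ for some convex combination with all $x_i\in T$. The dominated matrices of a given size form a symmetric convex set, because $N\mapsto NN^T$ is convex in the semidefinite order. If $N$ is dominated and $\|R\|\le1$, then $NR$ is dominated. Moreover, for every matrix $R$,
\begin{equation}\label{eq:dom}
\|RN\|_F\le\sup_{x\in T}\|Rx\|,\qquad\text{and in particular}\quad\|N\|_F\le1 .
\end{equation}

\begin{lemma}\label{lem:one}
Let $A=G/\sqrt m$, $\max(\ell,2)\le m$, $r\le m$, and $\tau\ge m^{-1/2}$. With probability at least $1-Ce^{-\ell}$, every dominated $N$ satisfies the following.
\begin{itemize}
\item[(a)] For every matrix $R$, $\big|\|ANR\|_F-\|NR\|_F\big|\le C\sqrt{\ell/m}\,\|R\|_F$.
\item[(b)] If $\|N\|\le\tau$, and $\Pi$ projects onto $\ell$ leading left singular vectors of $AN$, then $\|\Pi AN\|_F\le10\tau\sqrt\ell$ and $\|(I-\Pi)AN\|\le10\tau$.
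\item[(c)] If $N$ has rank at most $r$, then $\big|\|AN\|_F-\|N\|_F\big|\le C\big((r+\ell\log^2m)/m\big)^{1/4}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:dom}, the dominated vectors lie in the unit ball and have width at most $\sqrt\ell$. Each column $NR_i$ is $\|R_i\|$ times such a vector. By (F3), $\big|\|ANR_i\|-\|NR_i\|\big|\le C\sqrt{\ell/m}\,\|R_i\|$. The triangle inequality in $\ell_2$ over the columns gives (a).

(b) For $R\in\R^{\ell\times m}$, let $\varphi_R=\sup\|RGN\|_F$, over dominated $N$ with $\|N\|\le\tau$. If $\|R\|\le1$, then $\varphi_R$ is $\tau$-Lipschitz in $G$, and $\E\varphi_R\le2\sqrt\ell$ by \eqref{eq:dom} and (F2). The operator norm unit ball has a $1/2$-net of size $5^{\ell m}$. By (F1), with probability at least $1-2e^{-\ell}$ we have $\varphi_R\le2\sqrt\ell+3\tau\sqrt{\ell m}$ on the net. Since $\varphi_R$ is a seminorm in $R$, twice this bound holds on the ball. Thus $\|RAN\|_F\le10\tau\sqrt\ell$ whenever $\|R\|\le1$. So the $\ell$ largest squared singular values of $AN$ sum to at most $100\tau^2\ell$, and each remaining singular value is at most $10\tau$.

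(c) Let $\mathcal D_j$ be the set of dominated $p\times j$ matrices with $\|N\|\le j^{-1/2}$. For fixed $Z\in\R^{m\times j}$, let $\Pi_Z$ project onto its column space. Since $\langle Z,GN\rangle\le\|Z\|_F\|\Pi_ZGN\|_F$, \eqref{eq:dom} and (F2) give
\begin{equation}\label{eq:R}
\E\sup_{N\in\mathcal D_j}\langle Z,GN\rangle\le(\sqrt j+\sqrt\ell)\|Z\|_F .
\end{equation}
Let $G'$ be an independent copy of $G$, and let $\mathcal Z=\{GN:N\in\mathcal D_j\}$, a symmetric set containing $0$. The matrices $(G\pm G')/\sqrt2$ are independent and standard, so Jensen's inequality gives
\begin{align*}
\E\sup_{\mathcal D_j}\big|\|GN\|_F^2-m\|N\|_F^2\big|
&\le\E\sup_{\mathcal D_j}|\langle(G-G')N,(G+G')N\rangle|\\
&=2\E\sup_{\mathcal D_j}|\langle GN,G'N\rangle|
\le2\E\sup_{Z\in\mathcal Z,\,N\in\mathcal D_j}\langle G',ZN^T\rangle .
\end{align*}
Condition on $G$ and apply (F4) to the maps $Z\mapsto ZN^T$. Here $L=j^{-1/2}$, and $R=\sqrt j+\sqrt\ell$ by \eqref{eq:R}. By \eqref{eq:dom} and (F2), $\E\operatorname{diam}\mathcal Z\le4\sqrt m$. Applying \eqref{eq:R} with an independent standard Gaussian $Z$ gives $\E\,\omega(\mathcal Z)\le\sqrt{mj}\,(\sqrt j+\sqrt\ell)$. Therefore
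\begin{equation}\label{eq:flat}
\E\sup_{\mathcal D_j}\big|\|AN\|_F^2-\|N\|_F^2\big|\le C(\sqrt j+\sqrt\ell)/\sqrt m .
\end{equation}

Now let $N$ be dominated with rank at most $r$. After an orthogonal transformation on the right, its columns are orthogonal with decreasing norms, and column $i$ has norm at most $i^{-1/2}$. For each power of two $j\le r$, columns $j,\ldots,2j-1$, padded with zeros if necessary, form a member of $\mathcal D_j$. Summing \eqref{eq:flat} over these $j$ bounds the expected supremum of $\big|\|AN\|_F^2-\|N\|_F^2\big|$ by $C(\sqrt r+\sqrt\ell\log m)/\sqrt m$. Since $|x-y|\le|x^2-y^2|^{1/2}$ for $x,y\ge0$, the supremum of the left side of (c) obeys the stated bound in expectation. This supremum is $m^{-1/2}$-Lipschitz in $G$, so (F1) with $u=\sqrt{2\ell}$ completes the proof.
\end{proof}

The next lemma passes from one-sided to two-sided sketches.

\begin{lemma}\label{lem:two}
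For each $\delta>0$ there is $C_\delta$ with the following property. Let $\mathcal M$ be a fixed set of at most $e^{p\ell}$ symmetric dominated matrices, and let $C_\delta\max(\sqrt{p\ell},\ell^2)\le m\le p$. If $A,B$ are independent copies of $G/\sqrt m$, then with probability at least $1-Ce^{-\ell}$,
\[
\big|\|AMB^T\|_F-\|M\|_F\big|\le\delta\qquad\text{for all }M\in\mathcal M .
\]
\end{lemma}
\begin{proof}
For $\alpha\in(0,1)$, put $r=\alpha m$, $\tau=r^{-1/2}$, and
\[
\xi=\Big(\alpha+\frac{\ell\log^2m}{m}\Big)^{1/4}+\frac{\ell}{\sqrt m}+\tau\sqrt{\frac{p\ell}{m}} .
\]
The last term equals $\sqrt{p\ell/(\alpha m^2)}$. So $\xi$ can be made as small as desired by first choosing $\alpha$ small and then $C_\delta$ large. Write $x\approx y$ for $|x-y|\le C\xi$. With probability at least $1-Ce^{-\ell}$, Lemma~\ref{lem:one} holds for both $A$ and $B$, and $\|A\|,\|B\|\le4\sqrt{p/m}$.

For $M\in\mathcal M$, let $M_1=V\Lambda V^T$ be the part of its spectral decomposition with eigenvalues larger than $\tau$ in magnitude, and let $M_2=M-M_1$. Since $\|M\|_F\le1$, the rank of $M_1$ is at most $r$. Each of $M_1$, $M_2$, $V\Lambda$, and $\tau V$ is $M$ times a matrix of norm at most one, so each is dominated.

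\emph{Large eigenvalues.} Apply (b) to $B$ and $\tau V$, and let $\Pi$ be the resulting projection. Then $R_1=V^TB^T(I-\Pi)$ and $R_2=V^TB^T\Pi$ satisfy $\|R_1\|\le10$ and $\|R_2\|_F\le10\sqrt\ell$. By (c) for $V\Lambda R_1/10$, and by (a),
\[
\|AV\Lambda R_i\|_F\approx\|V\Lambda R_i\|_F,\qquad i=1,2 .
\]
The summands in $M_1B^T=V\Lambda R_1+V\Lambda R_2$ have orthogonal row spaces, and this remains true after multiplying by $A$ on the left. Using also (c) for $B$, we obtain
\begin{equation}\label{eq:head}
\|AM_1B^T\|_F\approx\|M_1B^T\|_F\approx\|M_1\|_F .
\end{equation}

\emph{Small eigenvalues.} Apply (b) to $B$ and $M_2$, with projection $\Pi'$, and put $F=M_2B^T(I-\Pi')$. This matrix does not depend on $A$. It satisfies $\|F\|\le10\tau$ and $\|M_2B^T-F\|_F\le10\tau\sqrt\ell$. The bound on $\|A\|$ gives
\begin{equation}\label{eq:drop}
\|AMB^T\|_F\approx\|AM_1B^T+AF\|_F .
\end{equation}
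The variable $\|M_2B^T\|_F$ is $(\tau/\sqrt m)$-Lipschitz in $\sqrt mB$ and has second moment $\|M_2\|_F^2$. By (F1) with $u=2\sqrt{p\ell}$, outside a further event of probability $2e^{-2p\ell}$,
\begin{equation}\label{eq:tail}
\|F\|_F\approx\|M_2B^T\|_F\approx\|M_2\|_F .
\end{equation}

\emph{Combining the parts.} Condition only on $B$ and $AV$. This fixes $F$ and $AM_1B^T$. Since $V^TF=0$, the matrix $AF$ still has the law of $GF/\sqrt m$. Thus $\|AM_1B^T+AF\|_F$ is a $(\|F\|/\sqrt m)$-Lipschitz function of a standard Gaussian matrix, with second moment $\|AM_1B^T\|_F^2+\|F\|_F^2$. By (F1), \eqref{eq:head}, and \eqref{eq:tail}, outside a further event of probability $2e^{-2p\ell}$,
\[
\|AM_1B^T+AF\|_F\approx\big(\|M_1\|_F^2+\|M_2\|_F^2\big)^{1/2}=\|M\|_F .
\]
Now use \eqref{eq:drop} and take a union bound over $\mathcal M$ for the two further events.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:obs}}
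Every $\Omega\ne\Omega^*$ of degree at most $k$ equals $\Omega^*+hU$ for some $h>0$ and $U\in\mathcal U$. Put $D(h,U)=(f(\Omega)-f(\Omega^*))/h$. We show that these matrices are dominated up to a constant and have a small net.

\emph{Domination.} Let $\psi(x,y)=\int_0^1f'(vx+(1-v)y)\,dv$ be the divided difference of $f$. By \eqref{eq:f}, $|\psi|\le a^{-2}$, and $\psi$ is $a^{-3}$-Lipschitz in each variable. Write $\Omega^*=\sum_j\mu_ju_ju_j^T$ with $\mu_1\le\cdots\le\mu_p$, and let $L_j=\sum_{i\ge j}u_iu_i^T$. By \eqref{eq:dd} and summation by parts,
\begin{equation}\label{eq:secant}
D(h,U)=\sum_ju_ju_j^TU\,\psi(\mu_j,\Omega)=\sum_jL_jUR_j ,
\end{equation}
where $R_1=\psi(\mu_1,\Omega)$ and $R_j=\psi(\mu_j,\Omega)-\psi(\mu_{j-1},\Omega)$ for $j>1$. Hence $\sum_j\|R_j\|\le a^{-2}+(b-a)a^{-3}=b/a^3$. Take
\[
T=\{L_jx:\ 1\le j\le p,\ \|x\|\le1,\ x\text{ has at most $s$ nonzeros}\}.
\]
This set depends on $\Omega^*$ but not on $\Omega$, and
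\[
\omega(T)\le\sqrt s\,\E\max_j\|L_jg\|_\infty\le\sqrt{2s\log(2p^2)} .
\]
Expanding $UU^T$ over the columns of $U$ shows that every $L_jU$ is dominated, including $L_1U=U$. By \eqref{eq:secant} and convexity, so is every member of
\[
\mathcal M_0=\Big\{\tfrac12\Big(U'\pm\tfrac{a^3}{b}D(h,U)\Big):\ U,U'\in\mathcal U,\ h>0\Big\}.
\]

\emph{Net.} The set $\mathcal U$ is a union of at most $(p+1)^{sp}$ unit spheres of dimension at most $sp$. The Lipschitz property of $f$ and the first expression in \eqref{eq:secant} give
\[
\|D(h,U)-D(h',U')\|_F\le a^{-2}\|U-U'\|_F+a^{-3}|h-h'| .
\]
To handle large $h$, let $f_\infty(x)=-x/a^2$ for $x<0$ and $f_\infty(x)=-x/b^2$ for $x\ge0$. Then $|f-f_\infty|\le2/a$, and so $\|D(h,U)-f_\infty(U)\|_F\le C\sqrt p/h$. It follows that for $\eta\in(0,1)$, the set $\mathcal M_0$ contains a Frobenius $\eta$-net $\mathcal M$ with $\log|\mathcal M|\le Csp\log(Cp/\eta)$.

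\emph{Conclusion.} Set $\delta=1/(48\kappa^3)$, $\eta=\delta/(17p)$, and $\ell=\lceil Cd\log p\rceil$, with $C$ so large that $\ell\ge\max(\omega(T)^2,2\log p)$ and $|\mathcal M|\le e^{p\ell}$. Since $\gamma<1/3$, we have $\ell^2\le C\sqrt{dp\log p}$. Thus Lemma~\ref{lem:two} applies to $(A_0,B_0)$ when $C_0$ is large. On its event $\|A_0\|\|B_0\|\le16p$, so its conclusion extends to all of $\mathcal M_0$ with error $2\delta$. Squared norms on $\mathcal M_0$ are then preserved up to $6\delta$. By polarization, every $U'\in\mathcal U$ and $D=D(h,U)$ satisfy
\[
\big|\langle A_0U'B_0^T,A_0DB_0^T\rangle-\langle U',D\rangle\big|\le\frac{12\delta b}{a^3}=\frac1{4b^2}.
\]
Multiplying by $h$ gives the inequality of Definition~\ref{def:obs}.

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $\mathcal B=\{e_i\}_{i\le p}\cup\{\Omega^*e_i\}_{i\le p}$, and let $\|M\|_{\mathcal B}=\max_{u,v\in\mathcal B}|u^TMv|$. Note that $\|M\|_{\max}\le\|M\|_{\mathcal B}$ and that the vectors in $\mathcal B$ have norm at most $b$.

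\begin{lemma}\label{lem:noise}
For each $t\ge\log p$, with probability at least $1-Cp^{-2}$, we have $\|\Xi_{j,l}\|_{\mathcal B}\le C(1+t-l)^2\epsilon_t$ for all $0\le j\le J$ and $1\le l\le t$.
\end{lemma}
\begin{proof}
Except with probability $Cpe^{-m/2}\le Cp^{-2}$, all blocks have norm at most $4\sqrt{p/m}$ and map $\mathcal B$ into the ball of radius $2b$. Condition on such a $\Phi$. For $u,v\in\mathcal B$, the variable $u^T\Xi_{j,l}v$ is a centered average of $l$ independent copies of $(u^TA_j^Ty^A_{j,1})(v^TB_j^Ty^B_{j,1})$. Each factor is Gaussian with variance at most $C(p+\sigma^2)/m$. By Bernstein's inequality, with probability at least $1-2e^{-z}$,
\[
|u^T\Xi_{j,l}v|\le C\,\frac{p+\sigma^2}{m}\Big(\sqrt{\frac zl}+\frac zl\Big).
\]
Take $z=4\log p+t-l$ and a union bound over $u,v,j,l$. Since $l(1+t-l)\ge t$, we have $z/l\le4(1+t-l)^2\log p/t$. The claim follows from $t\ge\log p$ and $m\ge cn$.
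\end{proof}

Insert Theorem~\ref{thm:obs} and Lemma~\ref{lem:noise} into Theorem~\ref{thm:det}. The noise terms contribute at most $C\sqrt{dp}\,\epsilon_t\sum_{i\ge0}\rho^i(1+i)^2$. The initial term is at most $b\sqrt p\,\rho^t\le C\sqrt{p/t}$, which is at most $C\sqrt{dp}\,\epsilon_t$ because $n\le p$.

\subsection{Proof of Theorem~\ref{thm:graph}}

The first lemma controls the feedback term for an unused pair of blocks.

\begin{lemma}\label{lem:fresh}
If the symmetric matrix $\Delta$ is independent of $(A_j,B_j)$, then with probability at least $1-Cp^{-2}$,
\[
\|P_j\Delta Q_j-\Delta\|_{\mathcal B}\le C\sqrt{\log p}\,\Big(\frac{\|\Delta\|_F}{m}+\frac{\|\Delta\|}{\sqrt m}\Big).
\]
\end{lemma}
\begin{proof}
Condition on $\Delta$, drop the index $j$, and fix unit vectors $u,v$. Each bound below fails with probability at most $Cp^{-4}$. We have
\[
u^T(P\Delta Q-\Delta)v=u^T(P-I)\Delta Qv+(\Delta u)^T(Q-I)v .
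\]
By Bernstein's inequality, applied conditionally on $B$ for the first term, this is at most $C\sqrt{\log p/m}\,(\|\Delta Qv\|+\|\Delta\|)$ in magnitude. Given $Bv$, the vector $Qv$ has the law of $\|Bv\|^2v+m^{-1/2}\|Bv\|(I-vv^T)g$. By (F1), $\|Bv\|\le2$ and
\[
\|\Delta Qv\|\le4\|\Delta\|+2m^{-1/2}\big(\|\Delta\|_F+C\sqrt{\log p}\,\|\Delta\|\big).
\]
Use $m\ge\log p$ and take a union bound over pairs of normalized vectors from $\mathcal B$.
\end{proof}

The second lemma is a deterministic form of the arguments in \cite{clime,jvdg}.

\begin{lemma}\label{lem:clime}
Suppose $\|S_j-S^*\|_{\mathcal B}\le\eta_j\le c/d$. Then $\check\Omega_j$ vanishes wherever $\Omega^*$ does, $\|\check\Omega_j-\Omega^*\|_{\max}\le4\eta_j$, and $\|\check\Omega_j^{-1}-S^*\|\le\lambda_j$.
\end{lemma}
\begin{proof}
Write $\eta=\eta_j$, $E=S_j-S^*$, and $H=\Theta-\Omega^*$. The vector $\Omega^*e_i$ is feasible for the $i$-th program and has at most $2d$ nonzeros. So each column $h$ of $H$ satisfies $\|h\|_1\le\sqrt{8d}\,\|h\|$ and $\|S_jh\|_\infty\le2\eta$. Therefore
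\[
b^{-1}\|h\|^2\le h^TS^*h\le2\eta\|h\|_1+\eta\|h\|_1^2 .
\]
For small $d\eta$, this gives $\|h\|\le C\sqrt d\,\eta$ and $\|h\|_1\le Cd\eta$. Next,
\[
\Theta+\Theta^T-\Theta^TS_j\Theta-\Omega^*=-H^TS^*H-\Theta^TE\Theta ,
\]
and the entries on the right are at most $Cd\eta^2+\eta(1+Cd\eta)^2\le2\eta$ in magnitude. Thresholding at $2\eta$ gives the first two claims. They imply $\|\check\Omega_j-\Omega^*\|\le8d\eta\le a/2$, and hence $\|\check\Omega_j^{-1}-S^*\|\le16d\eta/a^2$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:graph}}
We choose $C_1$ large, then $C_0$ large and $c$ small. The tolerances are deterministic and satisfy $\eta_{j+1}=C_1\epsilon_t+q\eta_j$, where
\[
q=16C_1a^{-2}d\sqrt{\log p/m}\le C\,C_1C_0^{-1/2}p^{-(1-3\gamma)/5}.
\]
For large $C_0$ we have $q\le1/2$ and $q^{J-1}\le1/p$. Thus $\eta_j\le2C_1\epsilon_t+q^{j-1}\eta_1$. The bound $\lambda_0\le1/a$ gives $d\eta_j\le3C_1d\epsilon_t+q$, which is small enough for Lemma~\ref{lem:clime}. The bound $\lambda_0\le C_1\sqrt{dp}\,\epsilon_t$ gives $\eta_1\le Cp\,\epsilon_t$, and so $\eta_J\le C\epsilon_t$.

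The matrix $\Gamma_{j-1}$ is independent of $(A_j,B_j)$. With probability at least $1-Cp^{-2}$, we therefore have the conclusions of Corollary~\ref{cor:rate}, of Lemma~\ref{lem:noise}, and of Lemma~\ref{lem:fresh} for $\Delta=\Gamma_{j-1}-S^*$ in every round that is reached. On this event we prove by induction that
\begin{equation}\label{eq:inv}
\|\Gamma_j-S^*\|_F\le a^{-2}\|\Omega_t-\Omega^*\|_F,\qquad\|\Gamma_j-S^*\|\le2\lambda_j .
\end{equation}
The map $M\mapsto M_0+\mathcal C_\lambda(M-M_0)$ is the Frobenius projection onto the convex set $\{M:\|M-M_0\|\le\lambda\}$. If this set contains $S^*$, the projection does not increase the Frobenius distance to $S^*$, and its output is within $2\lambda$ of $S^*$ in operator norm.

For $j=0$, this observation, the Lipschitz property of $f$, and Corollary~\ref{cor:rate} give \eqref{eq:inv}. Suppose \eqref{eq:inv} holds for $j-1$. By \eqref{eq:err} and Lemmas~\ref{lem:noise} and~\ref{lem:fresh},
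\[
\|S_j-S^*\|_{\mathcal B}\le C\Big(\epsilon_t+\frac{\sqrt{dp\log p}}{m}\,\epsilon_t+\lambda_{j-1}\sqrt{\frac{\log p}{m}}\Big)\le\eta_j ,
\]
since this $C$ does not depend on $C_1$. By Lemma~\ref{lem:clime}, the set onto which round $j$ projects contains $S^*$, so \eqref{eq:inv} holds for $j$. Lemma~\ref{lem:clime} for $j=J$ proves the theorem.

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Graphs.} Take $d$ left groups and $d$ right groups of $h=\lfloor p/(2d)\rfloor$ vertices each, and join every left group to every right group by an arbitrary perfect matching. This gives $(h!)^{d^2}\ge e^{4c_1dp\log p}$ graphs of degree $d$, for some constant $c_1>0$. At most $p^{2c_1dp}$ graphs differ from a given one in at most $c_1dp$ pairs. A greedy choice therefore yields a set $\mathcal W$ of at least $e^{2c_1dp\log p}$ adjacency matrices whose graphs pairwise differ in more than $c_1dp$ pairs.

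\emph{Prior.} For $W\in\mathcal W$, let $\Omega_W=D+\theta W$, where the diagonal matrix $D$ minimizes $\tr D-\log\det(D+\theta W)$ subject to $D+\theta W\succ0$. The sublevel sets are compact, so a minimizer exists. Stationarity says that $S_W=\Omega_W^{-1}$ has unit diagonal. All entries of $S_W$ are then at most one in magnitude, and $(\Omega_WS_W)(i,i)=1$ gives $|D(i,i)-1|\le\theta d$. Hence $\|\Omega_W-I\|\le2\theta d$. For small $c$, we get $\Omega_W\in\mathcal P_d$ and $\|S_W-I\|\le1/2$. Moreover,
\[
\tfrac12\|S_W-I\|_F^2\le\tr\big(\Omega_W(S_W-I)^2\big)=\langle S_W-I,I-\Omega_W\rangle=-\theta\langle S_W-I,W\rangle ,
\]
so $\|S_W-I\|_F\le2\theta\sqrt{dp}$. The prior is $\Omega^*=O\Omega_WO^T$, where $W$ is uniform on $\mathcal W$ and $O$ is an independent uniform signed permutation matrix.

\emph{Effect of the sensors.} If $\sigma=0$, first discard linearly dependent rows of $\Phi$. Let $\Psi=(\Phi\Phi^T+\sigma^2I)^{-1/2}\Phi$. After the same invertible transformation, the readings have covariance $I+\Psi E\Psi^T$, where $E=S^*-I$. We have $\|\Psi\|\le1$. By concavity of $x/(x+\sigma^2)$, or directly if $\sigma=0$, we also have $\|\Psi\|_F^2\le2np/(p+\sigma^2)$.

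Given $W$, the matrix $E$ has zero diagonal, and its entries above the diagonal are centered and uncorrelated with variance $\|S_W-I\|_F^2/(p(p-1))$. Thus
\[
\E_O\|\Psi E\Psi^T\|_F^2\le\frac{4\theta^2dp}{p(p-1)}\cdot2\|\Psi\|_F^4\le\frac{64n^2\theta^2dp}{(p+\sigma^2)^2}=:R^2 .
\]
By two applications of Markov's inequality, with probability at least $1/2$ over $O$, at least half of the $W\in\mathcal W$ satisfy $\|\Psi E\Psi^T\|_F\le2R$. Condition on such an $O$ and on $W$ belonging to this subset.

\emph{Information bound.} The possible covariances of a reading have spectra in $[1/2,3/2]$. So the Kullback--Leibler divergence between two of the laws of $t$ readings is at most $Ct$ times the squared Frobenius distance between their covariances. If these covariances contain a $\varrho$-net of size $N$, comparison with the uniform mixture over the net \cite{yb} gives
\[
I(W;y_1,\ldots,y_t)\le\log N+Ct\varrho^2 .
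\]
Put $x=t\theta^2dp/(p+\sigma^2)^2$, so that $tR^2=64n^2x$. If $x\le1$, take $N=1$ and $\varrho=4R$. If $x>1$, take $\varrho=n/\sqrt t$. The covariances lie in a ball of radius $2R$ in dimension at most $n^2$, so in this case $N\le(1+32\sqrt x)^{n^2}$. In both cases, \eqref{eq:lower} gives
\[
I(W;y_1,\ldots,y_t)\le Cn^2\log(1+x)\le Cc\,dp\log p .
\]
For small $c$ and large $p$, Fano's inequality shows that every estimator of $W$ errs with conditional probability at least $1/2$. Its overall error probability is at least $1/8$, even if it knows $O$. Given $O$, the edge set determines $W$. So does any matrix within Frobenius distance $\theta\sqrt{c_1dp/2}$ of $\Omega^*$. Both claims follow.

\subsection{Proof of Corollary~\ref{cor:tight}}

If $t$ is a large multiple of $(p+\sigma^2)^2\log p/(n\theta)^2$, then $C\epsilon_t<\theta$ and $d\epsilon_t\le c$, so Theorem~\ref{thm:graph} recovers $\mathcal E$. If $t$ is a small multiple, then \eqref{eq:lower} holds because $e^z-1\ge z$. A Gaussian $\Phi$ satisfies $\|\Phi\|_F^2\le2np$ with probability at least $1/2$. By Theorem~\ref{thm:lower}, every estimator then fails with probability at least $1/16>0.05$ for some $\Omega^*$ in the class.

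\end{document}
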